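\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An Equilibrium Back-Door Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision makers of several types estimate the effect of a binary action on a
binary outcome. They use different control variables, and their own choices
generate the data. Given a causal diagram, I characterize the types whose
estimates are correct in every equilibrium, assuming finite variables, uniform
trembles and no exact ties. The criterion is graphical. It allows for latent
variables, post-treatment controls, heterogeneous effects and heterogeneous
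costs. A type that fails it errs with probability arbitrarily close to one in a
strict equilibrium, for suitable distributions, costs and population shares. A
type that passes it also learns the true effect from accumulating finite
samples, given a constant rate of experimentation. When the action has no
effects, costs are homogeneous and each type observes his controls, the
worst-case welfare loss is either zero or maximal, and a pairwise test decides
which.
\end{abstract}

\section{Introduction}

To decide whether a set of control variables is adequate, a researcher draws a
causal diagram and applies the back-door criterion of Pearl (2009), or its
complete version due to Shpitser et al.\ (2010). These tests take the causes of
the treatment as given. Often, however, the treatment is chosen by people who
consult the same data and use controls of their own. A variable is then a cause
of the treatment only if somebody's estimate gives him a reason to respond to
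it. Whether one person's controls are adequate depends on what the others have
concluded from theirs.

Spiegler (2023, 2025) introduced an equilibrium model of this situation. He
showed that equilibrium can make bad controls harmless. If the action has no
effect, preferences are homogeneous and the population's sets of controls are
suitably ordered, nobody makes a mistake. His general results compare sets of
controls by inclusion, and they exclude controls that the action affects. This
leaves open the question that the back-door criterion answers for exogenous
data: \emph{given a causal diagram, whose controls are good in equilibrium?}
This paper answers it.\bigskip

\noindent\textit{Example 1.1}

\noindent Let the diagram be
\[
x_{1}\rightarrow x_{2}\leftarrow x_{3}\rightarrow y\leftarrow x_{4}.
\]
The action $a=1$ costs $c\in(0,1)$ and does not affect the outcome $y$. There
are two equally common types of decision maker (DM). Type 1 observes $x_{1}$ and
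controls for it. Type 2 adjusts for $x_{2}$ and $x_{4}$, but observes neither
before acting. If the action responded to $x_{1}$, then $x_{2}$ would be a
textbook bad control (Cinelli et al.\ (2024)). But type 1 faces no confounding,
so he finds a zero effect and ignores $x_{1}$. Type 2 is then right as well.
This is essentially one of Spiegler's opening examples.

Now let type 2 observe $x_{4}$. Nobody's controls have changed. Suppose
$x_{1},x_{3},x_{4}$ are independent bits, each equal to $1$ with probability
close to one. Let $x_{2}=\mathbf{1}[x_{1}=x_{3}]$ and $y=x_{3}x_{4}$. Suppose
type 1 plays $a=x_{1}$ and type 2 plays $a=x_{4}$.

Given $x_{1}=1$, the action $a=0$ is seen only when $x_{4}=0$, so type 1
estimates an effect close to one. Given $x_{1}=0$, DMs of his own type supply
many observations of $a=0$ with good outcomes, so he estimates an effect close
to zero. He therefore strictly prefers to follow $x_{1}$, although $x_{1}$ is
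independent of $y$. Type 2 estimates a zero effect given $x_{4}=0$. Given
$x_{4}=1$, almost all his weight is on $x_{2}=1$, where $a=0$ implies
$x_{1}=x_{3}=y=0$. His estimate is then close to one. Thus we have a strict
equilibrium in which nearly everyone pays for a useless action.
$\square$\bigskip

The example illustrates the mechanism behind my results. A DM with correct
beliefs responds only to information that matters for his decision. A DM with
confounded beliefs can respond to any variable he observes, because the response
changes the data in a way that justifies it. In doing so, he passes the
confounding on to others.

The criterion records how this can happen. Draw an arrow from type $j$ to type
$i$ if $j$ observes a variable that remains connected to the outcome given $i$'s
controls. Errors can originate in a cycle of such arrows. They can also
originate in unrecorded costs, in post-treatment controls, or in another type's
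correct response to a heterogeneous effect. Theorem \ref{main} shows that a type
is always right if and only if his controls would be valid in a randomized
experiment and he cannot be reached from any of these four origins. Most of the
work lies in the necessity part. Errors can travel along every path of arrows,
all the way to an error probability near one. The cost of the action and the
population shares are chosen as part of this construction.

I then turn to the size of the loss in Spiegler's baseline setting, in which the
action has no effects and its cost is constant. Suppose each type observes all
his controls. Theorem \ref{zeroone} shows that for every diagram and every cost,
the worst-case loss is either zero or the entire cost. It is zero exactly when,
in every pair of types, one type's controls separate the outcome from the
other's. The sets need not be nested. This dichotomy fails when types adjust for
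variables they do not observe. Finally, Proposition \ref{learning} shows that
the criterion also determines who is guaranteed to learn the truth when DMs
arrive one at a time and rely on finite samples.

\section{A Model}

Let $G$ be a directed acyclic graph (DAG). Its nodes are an action
$a\in\{0,1\}$, an outcome $y\in\{0,1\}$, variables $x_{1},\ldots,x_{K}$, and
possibly a real-valued cost $t$. I identify $x_{k}$ with its index. The DM's
payoff is $y-ta$. If $G$ has no node $t$, the cost is a constant $c\in(0,1)$.
The node $a$ has no parents in $G$, since its causes will be determined in
equilibrium. The nodes $y$ and $t$ have no children, and $t$ is not a descendant
of $a$.

There is a set $N=\{1,\ldots,n\}$ of types. Type $i$ controls for the variables
in $D_{i}\subseteq\{1,\ldots,K\}$. Before acting, he observes $t$ and the
variables in $C_{i}\subseteq D_{i}$. The set $C_{i}$ contains no descendant of
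$a$, but $D_{i}$ may. The type is \emph{simple} if $C_{i}=D_{i}$. Variables that
belong to no $D_{i}$ are latent. The DAG and the types are fixed throughout.

An \emph{environment} specifies finite ranges for the variables, a distribution
for every node other than $a$ given its parents, the constant $c$ where
relevant, and population shares $\lambda_{i}\geq0$ that sum to one. The DM's
type is drawn independently. Let $p_{b}$ be the distribution of $(t,x,y)$ when
$a$ is set to $b$. The true effect given $x_{C_{i}}$ is
\[
\tau_{i}(x_{C_{i}})=p_{1}(y=1\mid x_{C_{i}})-p_{0}(y=1\mid x_{C_{i}}).
\]
I impose two regularity conditions on environments. First, $x$ has the same
support under $p_{0}$ and $p_{1}$. Second, there are no exact ties: no value of
$t$ equals zero or a value of some $\tau_{i}$. All statements below refer to
realizations that have positive probability.

A strategy $\sigma_{i}(t,x_{C_{i}})$ gives the probability that type $i$ plays
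$a=1$. Let $\pi=\sum_{i}\lambda_{i}\sigma_{i}$. The long-run distribution $p$ of
$(a,t,x,y)$ equals $\pi p_{1}$ on the event $a=1$, and $(1-\pi)p_{0}$ on the
event $a=0$. As in Spiegler (2023), type $i$ estimates the effect by
\begin{equation}
\Delta_{i}(x_{C_{i}})=\sum_{x_{D_{i}\setminus C_{i}}}
p(x_{D_{i}\setminus C_{i}}\mid x_{C_{i}})
\left[E(y\mid a=1,x_{D_{i}})-E(y\mid a=0,x_{D_{i}})\right]. \label{delta}
\end{equation}
I call a realization of $x_{D_{i}}$ a \emph{cell}, and the term in square
brackets the \emph{contrast} in that cell.

\begin{definition}
For $\varepsilon\in(0,\frac12)$, an $\varepsilon$-equilibrium is a profile with
values in $[\varepsilon,1-\varepsilon]$ such that $\sigma_{i}=1-\varepsilon$
whenever $\Delta_{i}>t$, and $\sigma_{i}=\varepsilon$ whenever $\Delta_{i}<t$.
Equilibria are the limit points of $\varepsilon$-equilibria as
$\varepsilon\rightarrow0$.
\end{definition}

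Existence follows from Kakutani's theorem. Call a pure profile a \emph{strict
equilibrium} if, for all small $\varepsilon$, the prescribed actions are unique
best replies when they are taken with probability $1-\varepsilon$. This
requirement is placed only on types with $\lambda_{i}>0$. The other types do not
affect the data and can be given any best reply.

Type $i$ \emph{errs} when he plays $a=1$ although $\tau_{i}<t$, or $a=0$
although $\tau_{i}>t$. The benchmark is thus the choice he would make with
experimental data on $a$, $y$ and $x_{C_{i}}$.\bigskip

\noindent\textit{Comment: Differences from Spiegler's model}. In Spiegler
(2023), the action does not affect $x$, its effect on $y$ is null or additive,
and preferences correspond to $t\in\{c,-c\}$. I drop these restrictions. On the
other hand, he lets trembles vary with $x$, whereas I require an inferior action
to have probability exactly $\varepsilon$. Trembles here are therefore pure
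experimentation. Section 4 shows that this difference is immaterial in his
baseline setting with homogeneous preferences.

\section{Analysis: Whose Controls Are Good?}

A \emph{walk} from $v$ to $y$ is a sequence of adjacent nodes of $G$ that starts
at $v$, ends at $y$, and has only $x$ nodes in its interior. Nodes may be
repeated. An interior position is a \emph{collider} if both adjacent links point
into it. The walk is \emph{$D$-open} if $v\notin D$ and the interior positions
occupied by nodes of $D$ are exactly the colliders.

I use two standard facts. First, two nodes outside a set $Z$ are d-connected
given $Z$ if and only if some sequence of adjacent nodes joins them, with all
colliders in $Z$ and all other positions outside $Z$ (Shachter (1998)). Second,
if each node of one set is d-separated by $Z$ from each node of another, the two
sets are independent given $Z$ under every distribution that factorizes
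according to the DAG (Pearl (2009)).

Let $W$ be the set of directed paths from $a$ to $y$. Their interior nodes are
called \emph{mediators}. For each type $i$, define three sets:

\begin{itemize}
\item $W_{i}$ is the set of $D_{i}$-open walks from $a$ to $y$.

\item $B_{i}$ is the set of nodes, other than $a$ and $y$, from which there is a
$D_{i}$-open walk to $y$. These are $i$'s potential confounders.

\item $R_{i}$ is empty if $W_{i}$ is empty. Otherwise, it is the set of
$v\in C_{i}$ from which there is a $(C_{i}\setminus\{v\})$-open walk to $y$.
These are the observations that can inform $i$ about the size of a real effect.
\end{itemize}

Write $j\Rightarrow i$ if $C_{j}\cap B_{i}\neq\emptyset$. This relation has no
loops. A type is \emph{upstream} of $i$ if he is $i$ himself, or if a sequence
of such arrows leads from him to $i$.

\begin{definition}
Type $i$ is exposed if at least one of the following holds:

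(E1) $t\in B_{i}$;

(E2) $W_{i}$ is nonempty and differs from $W$;

(E3) $R_{j}\cap B_{i}\neq\emptyset$ for some type $j$.

\noindent Type $i$ satisfies the equilibrium back-door criterion if $W_{i}=W$,
no type upstream of $i$ is exposed, and $\Rightarrow$ has no cycle among the
types upstream of $i$.
\end{definition}

The equality $W_{i}=W$ says that $D_{i}$ contains no mediator and opens no walk
from $a$ that has a collider. All the conditions reduce to reachability, so they
can be checked in polynomial time.

\begin{theorem}
\label{main}Fix the DAG, the set of types and a type $i$.

(i) If $i$ satisfies the equilibrium back-door criterion, then
$\Delta_{i}=\tau_{i}$ in every $\varepsilon$-equilibrium of every environment.
In particular, he never errs in equilibrium.

(ii) If he does not, then for every $\beta<1$ there is an environment with
$\lambda_{i}\geq1/(2n)$ that has a strict equilibrium in which type $i$ errs
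with probability above $\beta$.
\end{theorem}

Part (i) holds even if types that are not upstream of $i$ make mistakes. In part
(ii), the environment includes the costs. My construction uses a constant cost,
which may be small. When the error originates in (E1), it also uses a rare,
prohibitive cost.

\subsection{Sufficiency}

The first lemma is the usual justification for covariate adjustment (see
Shpitser et al.\ (2010)), in the form needed here.

\begin{lemma}
\label{adjust}Suppose strategies are fully mixed and $\pi$ depends only on
variables outside $B_{i}$. If $W_{i}=\emptyset$, then $\Delta_{i}=0$. If
$W_{i}=W$, then $\Delta_{i}=\tau_{i}$.
\end{lemma}

\begin{proof}
Add links into $a$ from the variables on which $\pi$ depends. The result is a
DAG according to which $p$ factorizes. Take a sequence that d-connects $a$ and
$y$ given $D_{i}$ in this DAG, and cut it at its last visit to $a$. If it then
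moved to a parent of $a$, that parent would be in $B_{i}$. So it leaves $a$ by
an outgoing link and belongs to $W_{i}$. Hence $W_{i}=\emptyset$ implies
$y\perp a\mid x_{D_{i}}$, and $\Delta_{i}=0$.

Now let $W_{i}=W$. Then $D_{i}$ contains no mediator. It contains no descendant
of a mediator either. Otherwise, a directed path from $a$ to $y$ could be
extended by a detour down to the nearest such descendant and back, giving an
open walk with a collider.

Fix $b\in\{0,1\}$. Define $q$ like $p$, except that the mediators and $y$
receive the input $b$ in place of $a$. This deletes the first link of every path
in $W$. By the first paragraph, $y\perp a\mid x_{D_{i}}$ under $q$. Moreover,
$q$ agrees with $p$ on the event $a=b$ and on the marginal of $x_{D_{i}}$. It
agrees with $p_{b}$ on the marginal of $(x_{C_{i}},y)$. Therefore
\begin{align*}
\sum p(x_{D_{i}}\mid x_{C_{i}})\,p(y\mid a=b,x_{D_{i}})
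&=\sum q(x_{D_{i}}\mid x_{C_{i}})\,q(y\mid x_{D_{i}})\\
&=p_{b}(y\mid x_{C_{i}}),
\end{align*}
which gives $\Delta_{i}=\tau_{i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
I first show that if $W_{j}\neq\emptyset$, then $\tau_{j}$ depends only on
$x_{R_{j}}$. Suppose there is an $R_{j}$-open walk from $C_{j}\setminus R_{j}$
to $y$. Let $v$ occupy its last position in $C_{j}\setminus R_{j}$. The rest of
the walk is $(C_{j}\setminus\{v\})$-open, so $v\in R_{j}$, a contradiction.
Hence $y\perp x_{C_{j}\setminus R_{j}}\mid x_{R_{j}}$ under both $p_{0}$ and
$p_{1}$.

Order the types upstream of $i$ so that all arrows point forward. None of them
satisfies (E2), so each has $W_{k}\in\{\emptyset,W\}$. I claim that
$\Delta_{k}=0$ if $W_{k}=\emptyset$, and $\Delta_{k}=\tau_{k}$ if $W_{k}=W$.
Since there are no ties, the claim implies that $\sigma_{k}$ depends only on $t$
and $x_{R_{k}}$.

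Assume the claim for the types before $k$. If $j\Rightarrow k$, then
$\sigma_{j}$ depends only on $t$ and $x_{R_{j}}$. These lie outside $B_{k}$
because $k$ is not exposed. For every other $j$, both $t$ and $C_{j}$ lie
outside $B_{k}$. Lemma \ref{adjust} gives the claim for $k$. Taking $k=i$
completes the proof.
\end{proof}

\subsection{Necessity}

I build environments from \emph{modules}. Each $x$ variable is a vector. A
module along a walk adds coordinates at each position, so that a node which is
visited twice receives separate coordinates for the two visits. Each coordinate
is drawn given coordinates at parent nodes, or earlier coordinates at the same
node. The resulting distribution therefore factorizes according to $G$.
Coordinates placed at $y$ or $t$ are auxiliary draws within the conditional
distribution of that node. A set $D$ \emph{shows} the coordinates placed at its
nodes. Different modules use independent randomness, and unused nodes are
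constant.

The basic module is a \emph{wire}. It has one bit at each position of a walk. A
position with no incoming link on the walk gets a fair coin. A position with one
incoming link agrees with the neighbor from which that link comes with
probability $\frac34$. A collider whose neighbors have bits $u$ and $u'$ equals
$1$ with probability $\frac12+\frac14(u-u')$. Denote the first bit by $V$ and
the last by $Y$.

\begin{lemma}
\label{wire}For any set $D$, condition on any realization of the bits that $D$
shows. The covariance of $V$ and $Y$ is strictly positive if the walk is
$D$-open, and zero otherwise.
\end{lemma}

\begin{proof}
If the walk is not $D$-open, then either $V$ is shown, or $V$ and $Y$ are
d-separated on the line formed by the positions. If it is $D$-open, exactly the
colliders are shown. The conditional distribution of the other bits is
proportional to a product of positive factors $\psi(u,u')$, one for each
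consecutive pair. Each factor satisfies
$\psi(0,0)\psi(1,1)>\psi(0,1)\psi(1,0)$. For a direct link this reads
$\frac{9}{16}>\frac{1}{16}$. Across a collider it reads $\frac14>\frac{3}{16}$,
whichever value the collider takes. The bits thus form a binary Markov chain in
which neighbors are positively correlated. The correlation between its ends is
the product of these correlations.
\end{proof}

The covariance is never negative, for any set of controls or any cell. This will
allow me to combine wires without cancellations.

The next module is for post-treatment controls. For a random variable $f$, let
$\Delta_{k}^{f}$ denote (\ref{delta}) with $f$ in place of $y$.

\begin{lemma}
\label{post}Let type $r$ satisfy (E2), and let $\kappa\in(0,1)$. There are a
module, a function $f$ of its coordinates at $y$, and $\kappa'>0$, such that the
following hold under all fully mixed profiles that ignore the module:

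(a) For every type $k$, the true effect of $a$ on $f$ given $x_{C_{k}}$ is at
most zero.

(b) For every type $k$, $\Delta_{k}^{f}\leq0$ whenever
$p(a=0\mid x_{C_{k}})\geq\kappa$.

(c) $\Delta_{r}^{f}\geq\kappa'$ whenever $p(a=0\mid x_{C_{r}})\leq\kappa'$.
\end{lemma}

\begin{proof}
By a $\rho$-copy I mean a bit that differs from $a$ with probability $\rho>0$
and is then passed on unchanged along a directed path. Given $a$, the modules
below are independent of all other coordinates. Contrasts can therefore be
computed within the module.

Suppose first that $W_{r}$ contains a walk with a collider. Lay two wires along
it, using $a$ as the first bit of both. Denote their last bits by $Y'$ and
$Y''$. Send a $\rho$-copy $M$ along the walk as far as the first collider. When
$M=1$, replace the second wire's bit at that collider by a fair coin. Let
$f=Y'-HY''$, where $H>1$.

If a set does not open the walk, the contrast given that set is zero, by
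d-separation on the line. This proves (a), because the first collider is a
descendant of $a$ and so lies outside $C_{k}$. If the walk is $D_{k}$-open, the
contrast is $h'-H(1-M)h''$. Here $h'$ and $h''$ are the contrasts of unmodified
wires. By Lemma \ref{wire}, they lie in an interval
$[h_{-},h_{+}]\subset(0,\infty)$ that does not depend on $H$ or $\rho$. Writing
$q=p(M=0\mid x_{C_{k}})$, we obtain
\[
h_{-}-Hh_{+}q\;\leq\;\Delta_{k}^{f}\;\leq\;h_{+}-Hh_{-}q.
\]

Suppose next that $W_{r}$ has no walk with a collider. Then it is a nonempty
proper subset of $W$. Send independent $\rho$-copies $M'$ and $M''$ to $y$, one
along a path in $W_{r}$ and one along a path in $W\setminus W_{r}$. Let
\[
f=M'M''+H(1-M')(1-M'').
\]
The true effect is $(1-2\rho)(1-H)$, which is negative for $\rho<\frac12$. This
is also $\Delta_{k}^{f}$ if $D_{k}$ shows neither copy. If it shows both,
$\Delta_{k}^{f}=0$. If it shows exactly one, as $D_{r}$ does, call that copy $M$
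and define $q$ as before. Then $\Delta_{k}^{f}=(1-2\rho)(1-q-Hq)$.

In both constructions, $q$ is within $\rho$ of $p(a=0\mid x_{C_{k}})$. Choose
$H$ large enough that (b) holds for all $\rho\leq\kappa/2$. Then choose $\rho$
and $\kappa'$ small enough that (c) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Suppose first that $W_{i}=\emptyset\neq W$. Let $\lambda_{i}=1$ and
$t\equiv\frac14$, and let $y$ be a $\frac14$-copy of $a$. Then
$\tau_{i}=\frac12$, while $\Delta_{i}=0$ by Lemma \ref{adjust}. Type $i$ always
errs.

In every other failure of the criterion, there is a cycle or an exposed type
upstream of $i$. I select a set $L$ of types, containing $i$, according to the
first case that applies.

\begin{itemize}
\item \textit{Case 1}: There is a cycle upstream of $i$. Let $L$ consist of the
cycle and a path from it to $i$.

\item \textit{Case 2}: Some upstream type $r$ satisfies (E1). Let $L$ be a path
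from $r$ to $i$.

\item \textit{Case 3}: Some upstream type $r$ satisfies (E2). Let $L$ be a path
from $r$ to $i$.

\item \textit{Case 4}: There are an upstream type $r$, a type $j$ and a node
$v\in R_{j}\cap B_{r}$. Let $L$ be a path from $r$ to $i$. By moving $r$ down
the path if necessary, assume that $v\notin B_{k}$ for all other $k\in L$.
\end{itemize}

\noindent\textbf{Step 1}: The common construction

\noindent Let $\eta>0$ be small, and let $c=\eta^{3/2}$ and
$0<\varepsilon\leq\eta^{2}$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ denote
upper and lower bounds with positive constants that do not depend on $\eta$ or
$\varepsilon$. In Cases 1--3, the types in $L$ share the population equally. In
Case 4, type $j$ has share $\eta$ and the types in $L$ share the rest equally.
Denote their common share by $\ell$, so that $\ell\geq1/(2n)$.

Every $k\in L$ other than $r$ (every $k\in L$ in Case 1) has a predecessor
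$k^{-}\in L$ with $k^{-}\Rightarrow k$. Choose $v_{k}\in C_{k^{-}}\cap B_{k}$.
Lay a wire with ends $V_{k}$ and $Y_{k}$ along a $D_{k}$-open walk from $v_{k}$
to $y$. Add a further bit $F_{k}$ at $v_{k}$, called an \emph{alarm}, which is
on with probability $\eta^{2}(1-V_{k})$.

In Case 2, give $r$ a wire and an alarm in the same way, with $v_{r}=t$. Let
$t=2$ when this alarm is on, and $t=c$ otherwise. In all other cases,
$t\equiv c$. In Case 3, $r$ has no wire. In Case 4, he has a wire along a
$D_{r}$-open walk from $v$, but no alarm.

Let $S=\frac{1}{2n}\sum_{k}Y_{k}$, and let $y=1$ with probability
$\frac14+S+g$. The term $g$ is zero in Cases 1--2. In Cases 3--4 it is defined
below and satisfies $|g|=O(c)$. Thus $\Delta_{k}=\Delta_{k}^{S}+\Delta_{k}^{g}$.
Let $Q_{k}$ be the indicator that all alarms at nodes of $C_{k}\cup\{t\}$ are
off. Type $k\in L$ plays $\sigma_{k}=Q_{k}$, subject to a modification in Case
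4.

In this proof, $\pi$ refers to the pure profile and
$\pi_{\varepsilon}=\varepsilon+(1-2\varepsilon)\pi$ to its perturbation. In
Cases 3--4 there will be a module that takes $a$ as an input. It is independent
of everything else given $a$, so it does not affect the contrasts of $S$. Let
$E_{k}$ and $\Cov_{k}$ condition on all other coordinates that $D_{k}$ shows.
Then
\begin{equation}
\Delta_{k}^{S}=E\left[\left.
\frac{(1-2\varepsilon)\Cov_{k}(S,\pi)}
{E_{k}\pi_{\varepsilon}\,(1-E_{k}\pi_{\varepsilon})}
\,\right|\,x_{C_{k}}\right]. \label{ratio}
\end{equation}

\noindent\textbf{Step 2}: Covariance estimates

\noindent The wires, each taken with its alarm, are independent under $E_{k}$.
If $1-F_{l}$ is not a factor of $Q_{h}$, then $\Cov_{k}(Y_{l},Q_{h})=0$. If it
is, then
\[
\Cov_{k}(Y_{l},Q_{h})=\eta^{2}\Cov_{k}(V_{l},Y_{l})\prod_{l'}E_{k}(1-F_{l'}),
\]
where the product runs over the other factors of $Q_{h}$. By Lemma \ref{wire},
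this is nonnegative. In any cell, $Q_{h}$ is either identically zero or equal to
one with probability $1-O(\eta^{2})$. Hence, for all $k,h\in L$,
\begin{equation}
0\leq\Cov_{k}(S,Q_{h})\leq O(\eta^{2})\,E_{k}Q_{h}. \label{upper}
\end{equation}
Suppose that $k$'s wire has an alarm, and set $r^{-}=r$ in Case 2. Since $k$'s
walk is $D_{k}$-open,
\begin{equation}
\Cov_{k}(S,Q_{k^{-}})=\Omega(\eta^{2})
\quad\text{if all alarms shown by }D_{k}\text{ are off.} \label{lower}
\end{equation}

\noindent\textbf{Step 3}: Cases 1--3

\noindent By (\ref{upper}), the ratio in (\ref{ratio}) is nonnegative in every
cell. Suppose an alarm in $C_{k}$ is on. Then type $k$ plays $0$, so
$1-E_{k}\pi\geq\ell$. It follows from (\ref{ratio}) and (\ref{upper}) that
$\Delta_{k}^{S}=O(\eta^{2})$.

Suppose instead that all alarms in $C_{k}$ are off. With conditional probability
$1-O(\eta^{2})$, all alarms shown by $D_{k}$ are off as well. In such cells,
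$1-E_{k}\pi_{\varepsilon}=O(\eta^{2})$. If $k$ has a wire, (\ref{lower}) gives
$\Delta_{k}^{S}=\Omega(1)$.

Since $\eta^{2}\ll c\ll1$, and since $a=0$ is strictly optimal when $t=2$, the
profile is a strict equilibrium in Cases 1--2.

In Case 3, add the module of Lemma \ref{post} with $\kappa=\ell/2$, and let
$g=(2c/\kappa')f$. If an alarm in $C_{k}$ is on, part (b) gives
$\Delta_{k}\leq O(\eta^{2})<c$. If none is on and $k\neq r$, then
$\Delta_{k}\geq\Omega(1)-O(c)>c$. If none is on and $k=r$, then
$p(a=0\mid x_{C_{r}})=O(\eta^{2})$, and part (c) gives $\Delta_{r}\geq2c$. The
profile is again a strict equilibrium.

In all three cases, true effects are at most zero, so there are no ties. Every
type in $L$ plays $a=1$, and thus errs, with probability
$1-O(\eta^{2})$.\bigskip

\noindent\textbf{Step 4}: A real effect for Case 4

\noindent We have $j\Rightarrow r$, so $j$ is upstream of $i$. Since Case 3 does
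not apply and $R_{j}\neq\emptyset$, we have $W_{j}=W\neq\emptyset$. Also,
$W_{k}\in\{\emptyset,W\}$ for $k\in L$. Since Case 1 does not apply, $j\notin L$
and no type in $L$ has an arrow to $j$ or to $r$. In particular, $v\notin C_{k}$
for $k\in L$. For the same reason, $C_{i}$ contains no alarm, so
$Q_{i}\equiv1$.

Take a $(C_{j}\setminus\{v\})$-open walk from $v$ to $y$. By cutting it at its
last visit to $v$, assume it does not return there. Its $m\geq0$ colliders
divide the remaining positions into segments $0,\ldots,m$. All positions in
segment $s$ carry the same bit $U_{s}$, which is drawn at the segment's source
and copied along its links. The bits are independent. The bits
$U_{0},\ldots,U_{m-1}$ are fair, and $Z=U_{m}$ equals $1$ with probability
$\eta$. Each collider holds the sum modulo 2 of the two adjacent bits.

I make one change. Let $\xi$ be an independent bit that equals $1$ with
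probability $\eta/2$. In place of $U_{0}$, the node $v$ holds a \emph{key},
which is $U_{0}\oplus\xi$ if $V_{r}=1$ and blank if $V_{r}=0$. This is
consistent with $G$. If the first link points into $v$, the key is drawn there
from $U_{0}$ and $V_{r}$. If it points out of $v$, the key is drawn given
$V_{r}$, and the next position draws $U_{0}$ given the key.

Send a $\frac14$-copy $M$ of $a$ along a path in $W$, and let $g=4cMZ$. For
every type $k$,
\[
\tau_{k}=2c\cdot p(Z=1\mid x_{C_{k}}).
\]
Let $\hat{Z}=Z\oplus\xi$. Given $V_{r}$, the nonblank coordinates on the walk
are sums modulo 2 of fair bits, $Z$ and $\xi$. So what any set of nodes reveals
about $Z$ is either $Z$ itself, or $\hat{Z}$, or nothing. We have
$p(Z=1\mid\hat{Z}=1)>\frac23$ and $p(Z=1\mid\hat{Z}=0)<\eta$, so there are no
ties.

Type $j$ sees the key and the colliders, and no other position of this walk. He
learns $\hat{Z}$ if $V_{r}=1$, and nothing otherwise. His correct action is
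therefore $\sigma_{j}=V_{r}\hat{Z}$, which I prescribe.

A type $k\in L$ does not see the key. Either $x_{C_{k}}$ determines $Z$, and I
call him \emph{informed}, or it is independent of $Z$. Call an informed type an
\emph{anchor} if $k=r$ or $W_{k}=W$. If there is no anchor, all types in $L$
play $Q_{k}$. If there is an anchor, they play $Q_{k}$ with one exception: when
$Z=1$, anchors play $1$ and the other informed types play $0$. In every state,
either $i$ or an anchor plays $1$. Hence
\begin{equation}
\pi\geq\ell\quad\text{in every state.} \label{floor}
\end{equation}

\noindent\textbf{Step 5}: Best replies in Case 4

\noindent The profile depends only on variables outside $B_{j}$. By Lemma
\ref{adjust}, $\Delta_{j}=\tau_{j}$, so type $j$ best-replies strictly.

Now let $k\in L$. Under $E_{k}$, the pair $(Z,\xi)$ is independent of the wires
and alarms, because $V_{r}$ is shown whenever the key is. Each $\sigma_{h}$ with
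$h\in L$ equals $Q_{h}$ when $Z=0$, and equals $Q_{h}$ or a constant when $Z=1$.
Thus (\ref{upper}) holds with $\sigma_{h}$ in place of $Q_{h}$. So does
(\ref{lower}), provided that $E_{k}Z\leq\frac12$ or there is no anchor. Type
$j$'s contribution to $\Cov_{k}(S,\pi)$ is
\begin{equation}
\frac{\eta}{2n}\,E_{k}\hat{Z}\cdot\Cov_{k}(V_{r},Y_{r}). \label{jterm}
\end{equation}
For $k\neq r$ this is zero, since $v\notin B_{k}$. For $k=r$, the last factor is
$\Omega(1)$ and $E_{r}\hat{Z}=\frac{\eta}{2}+(1-\eta)E_{r}Z$. In particular, the
ratio in (\ref{ratio}) is again nonnegative in every cell. There are three kinds
of realization of $x_{C_{k}}$.

\textit{Type $k$ is informed and $Z=1$.} Then $\Delta_{k}^{g}=2c$ if $W_{k}=W$,
because $D_{k}$ does not show $M$. If $W_{k}=\emptyset$, it shows $M$, and
$\Delta_{k}^{g}=0$. So an anchor with $W_{k}=W$ has $\Delta_{k}\geq2c$. If
$k=r$, then (\ref{jterm}) is $\Omega(\eta)$ in every cell, so
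$\Delta_{r}=\Omega(\eta)>c$. Any other informed type has $\Delta_{k}^{g}=0$ and
no term (\ref{jterm}). If he is told to play $0$, then
$\Delta_{k}^{S}=O(\eta^{2})<c$, as in Step 3. If he is told to play $1$, there
is no anchor and all alarms in $C_{k}$ are off. The argument of Step 3 then
applies with $1-E_{k}\pi_{\varepsilon}=O(\eta)$, and gives
$\Delta_{k}^{S}=\Omega(\eta)>c$.

In the two remaining kinds of realization, $p(Z=1\mid x_{C_{k}})\leq\eta$ and
type $k$ plays $Q_{k}$.

\textit{An alarm in $C_{k}$ is on.} By (\ref{floor}), we have
$\ell\leq E_{k}\pi\leq1-\ell$. The conditional mean of (\ref{jterm}) is
$O(\eta^{2})$. Together with (\ref{upper}), this gives
$\Delta_{k}^{S}=O(\eta^{2})$. The contrast of $g$ in a cell is at most
$4cE_{k}Z/E_{k}\pi_{\varepsilon}$, so $\Delta_{k}^{g}\leq O(c\eta)$. Hence
$\Delta_{k}<c$.

\textit{All alarms in $C_{k}$ are off.} By Markov's inequality, with conditional
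probability at least $\frac13$, we have $E_{k}Z\leq2\eta$ and all alarms shown
by $D_{k}$ are off. In such cells, $1-E_{k}\pi_{\varepsilon}=O(\eta)$. Moreover,
$\Cov_{k}(S,\pi)=\Omega(\eta^{2})$, by (\ref{lower}) if $k\neq r$ and by
(\ref{jterm}) if $k=r$. Hence $\Delta_{k}\geq\Omega(\eta)-4c>c$.

The profile is therefore a strict equilibrium. With probability $1-O(\eta)$,
every $k\in L$ plays $a=1$ while $\tau_{k}\leq2c\eta<c$. Finally, in all four
cases $a$ enters only through noisy bits, so $x$ has the same support under
$p_{0}$ and $p_{1}$.
\end{proof}

Cycles differ from the other three origins of error. Suppose that no type is
exposed and $W_{k}=W$ for all $k$. If everyone acts on the true effect, $\pi$
depends only on $t$ and the sets $R_{j}$. By Lemma \ref{adjust}, this profile is
an equilibrium in every environment. A cycle then adds, in some environments, an
equilibrium in which the confounding is entirely self-fulfilling.

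\section{Analysis: The Size of the Loss}

Theorem \ref{main} concerns the probability of error. I now ask whether errors
can also be expensive. Throughout this section I consider the \emph{baseline
setting}, in which $a$ has no children and $G$ has no node $t$. The welfare loss
is $c\cdot\Pr(a=1)$. No type is exposed, so the criterion only requires that
there be no upstream cycle.\bigskip

\noindent\textit{Example 4.1}

\noindent There are two simple types, with $C_{1}=\{1\}$ and $C_{2}=\{2\}$. If
the diagram is $x_{2}\leftarrow x_{1}\rightarrow y$, the only arrow is
$1\Rightarrow2$, and neither type errs. If $x_{1}$, $x_{2}$ and $y$ are all
children of a latent variable, the arrows run both ways. The sets of controls
are the same in the two cases, and they are not nested. $\square$

\begin{theorem}
\label{zeroone}Consider the baseline setting with simple types. If for every two
types $i,j$, either $C_{i}$ d-separates $y$ from $C_{j}\setminus C_{i}$ or
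$C_{j}$ d-separates $y$ from $C_{i}\setminus C_{j}$, then the loss is zero in
every equilibrium. Otherwise, for all $c,\beta\in(0,1)$, some environment with
cost $c$ has a strict equilibrium with $\Pr(a=1)>\beta$.
\end{theorem}

\begin{proof}
The condition says that $\Rightarrow$ has no cycle of length two. I show that it
then has no cycle at all. For every arrow $j\Rightarrow i$, lay a wire along a
$C_{i}$-open walk from $C_{j}$ to $y$. Let the probability of $y=1$ be the
average of the last bits, and let $f_{i}=E(y\mid x_{C_{i}})$.

Suppose $j\Rightarrow i$. Since the reverse arrow is absent,
$f_{j}=E(y\mid x_{C_{i}\cup C_{j}})$, and so $f_{i}=E(f_{j}\mid x_{C_{i}})$. By
Lemma \ref{wire}, a bit in $x_{C_{j}}$ is correlated with $y$ given $x_{C_{i}}$,
so $f_{j}\neq f_{i}$. Hence $Ef_{j}^{2}>Ef_{i}^{2}$. This rules out cycles, and
Theorem \ref{main}(i) applies.

Now suppose $1\Rightarrow2$ and $2\Rightarrow1$. Among the $C_{2}$-open walks
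from $C_{1}$ to $y$ and the $C_{1}$-open walks from $C_{2}$ to $y$, take a
shortest one. Call it $w_{1}$, and label the types so that it starts in $C_{1}$.
Its interior non-colliders lie outside $C_{1}$, since otherwise a final portion
of it would be a shorter such walk. Its colliders lie in $C_{1}$ as well as in
$C_{2}$. Otherwise, the portion from the last collider outside $C_{1}$ would be
a shorter $C_{1}$-open walk from $C_{2}$. Let $w_{2}$ be a shortest $C_{1}$-open
walk from $C_{2}$ to $y$. Its interior non-colliders also lie outside
$C_{1}\cup C_{2}$.

Divide each walk into segments as in Step 4 above. The segments of $w_{k}$ carry
independent bits that equal $1$ with probability $\eta_{k}$. A collider equals
$1$ if and only if the bit before it is $1$ and the bit after it is $0$. Let
$V^{k}$ be the first bit of $w_{k}$. Let $y=1$ if and only if the last bits of
both walks are $0$. Note that
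\begin{equation}
V^{k}=1\text{ and all colliders of }w_{k}\text{ are }0
\quad\Longrightarrow\quad y=0. \label{implies}
\end{equation}
Type 1 sees $V^{1}$ and all colliders. Type 2 sees $V^{2}$, all colliders of
$w_{1}$, and possibly some colliders of $w_{2}$. Let
$\lambda_{1}=\lambda_{2}=\frac12$, and let each type play $1$ if and only if
everything he sees is $0$. Take $\eta_{1}$ small and $\eta_{2}=\eta_{1}^{m+2}$,
where $m$ is the number of colliders of $w_{1}$.

Suppose a type sees only zeros. Given $a=1$, the probability of $y=1$ is
$1-O(\eta_{1})$. Consider the event $a=0$ in the absence of trembles. For type
1, it has positive probability and requires $V^{2}=1$, so $y=0$ by
(\ref{implies}). For type 2, it requires either $V^{1}=1$ or a nonzero collider
of $w_{2}$. The former has conditional probability at least $\eta_{1}^{m+1}$ and
implies $y=0$. The latter has conditional probability $O(\eta_{2})$. As
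$\varepsilon\rightarrow0$, both types' estimates therefore tend to
$1-O(\eta_{1})$, which exceeds $c$.

In every other cell, the covariance of $y$ and $\pi$ is at most zero. If a
collider seen by both types is nonzero, both play $0$ and $\pi$ is constant.
Assume that this is not so. If type 1 sees $V^{1}=1$, then $y$ is constant by
(\ref{implies}). If he sees a nonzero collider of $w_{2}$, it fixes its two
adjacent bits. Then $y$ is independent of $V^{2}$, and hence of type 2's action.
If type 2 sees $V^{2}=1$, then (\ref{implies}) shows that type 1 plays $1$ only
when $y=0$, so $y\pi=0$.

The profile is thus a strict equilibrium, and $\Pr(a=1)=1-O(\eta_{1})$.
\end{proof}

The restriction to simple types cannot be removed.\bigskip

\noindent\textit{Example 4.2}

\noindent For $k=1,2,3$, let
$v_{k}\rightarrow z_{k}\leftarrow u_{k}\rightarrow y$. Let $C_{k}=\{v_{k}\}$ and
$D_{k}=\{v_{k},z_{k-1}\}$, with indices modulo 3. The arrows form the cycle
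$1\Rightarrow2\Rightarrow3\Rightarrow1$, so errors occur for some costs.
However, there are none when $c>\frac34$.

Consider an $\varepsilon$-equilibrium. If one type's estimate is always below
$c$, his strategy is constant. The next type's estimate is then zero, and so on
around the cycle. It therefore suffices to find one such type. This is immediate
if some share is zero. Otherwise, let $s_{k}=E\sigma_{k}$. Choose $j$ to
minimize $\lambda_{j}\min\{s_{j},1-s_{j}\}$, and call the minimum $\mu$.

In any cell of type $j+1$, type $j+2$ contributes at least $\mu$ to the
probability of each action, independently of $y$. Let
$s=E(\sigma_{j}\mid z_{j})$. The conditional covariance of $y$ and $\sigma_{j}$
is at most $s(1-s)$. The contrast is thus at most
\[
\lambda_{j}s(1-s)\left[\frac{1}{\mu+\lambda_{j}s}
+\frac{1}{\mu+\lambda_{j}(1-s)}\right].
\]
This function is concave in $s$, so $\Delta_{j+1}$ is at most its value at
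$s_{j}$. If $s_{j}\leq\frac12$, then $\mu=\lambda_{j}s_{j}$, and that value is
at most $\frac12(1-s_{j})+s_{j}\leq\frac34$. The other case is symmetric.
$\square$\bigskip

Spiegler's analysis of homogeneous preferences leaves the distribution of
$(x,y)$ unrestricted. It is stated in terms of the relation $P$, where $iPj$
means $D_{i}\supseteq C_{j}$, and its asymmetric part $P^{\ast}$.

\begin{proposition}
\label{complete}Consider the baseline setting with arbitrary types, and suppose
every $x_{k}$ is a parent of $y$. If $P$ is complete and $P^{\ast}$ is acyclic,
the loss is zero in every equilibrium. Otherwise, for all $c,\beta\in(0,1)$,
some environment with cost $c$ has a strict equilibrium with $\Pr(a=1)>\beta$.
\end{proposition}

\begin{proof}
Here $j\Rightarrow i$ holds exactly when $iPj$ fails. So the condition says that
$\Rightarrow$ is acyclic, and Theorem \ref{main}(i) gives the first claim.

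For the second, I adapt Spiegler's construction to an arbitrary cycle. Give its
types equal shares. For each of its arrows $j\Rightarrow k$, place an
independent bit, rarely equal to $1$, at a node of $C_{j}\setminus D_{k}$. Let
$y=1$ if and only if all bits are $0$. Each type plays $1$ if and only if all
the bits he observes are $0$. If he observes a $1$, then $y=0$ for sure and his
estimate is zero. Otherwise, almost all his weight is on the cell that shows
only zeros. In that cell, absent trembles, $a=0$ has positive probability and
implies $y=0$, while $a=1$ almost always comes with $y=1$. His estimate is
therefore close to one.
\end{proof}

\noindent\textit{Comment: Arbitrary trembles}. The zero-loss conclusions of
Theorem \ref{zeroone} and Proposition \ref{complete} also hold when trembles may
vary with $x$. Take the types with positive shares in an order in which arrows
point forward. If none of them has an arrow to $k$, then $\Delta_{k}=0$ along
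the whole sequence of perturbed equilibria. Otherwise, by induction, those who
do play $0$ in the limit, so $a=0$ has positive limit probability in every cell.
If $k$ plays $1$ with positive limit probability at $x_{C_{k}}$, both actions
have positive limit probability in the relevant cells. The limit of $\pi$
depends only on variables outside $B_{k}$, so
$\Delta_{k}(x_{C_{k}})\rightarrow0$. This contradicts his playing $1$.\bigskip

\noindent\textit{Comment: Acyclicity and quasitransitivity}. Proposition 2 of
Spiegler (2023) asserts a maximal loss whenever $P^{\ast}$ is not transitive.
Its proof uses a cycle of $P^{\ast}$, which need not exist. For instance, let
$C_{k}=\{k\}$ for $k=1,2,3$, with $D_{1}=\{1,2,3\}$, $D_{2}=\{2,3\}$ and
$D_{3}=\{1,3\}$. Then $P$ is complete, and $P^{\ast}$ consists of $1P^{\ast}2$
and $2P^{\ast}3$ only. It is not transitive, yet the loss is zero. Proposition
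\ref{complete} gives the exact condition.\footnote{This comment, like my other
detailed comparisons with Spiegler's paper, refers to the arXiv version of May
2023.}

\section{Learning from Finite Samples}

Equilibrium presumes an infinite data set generated by a fixed profile. Suppose
instead that a new DM arrives in each period, with an independently drawn type
and characteristics. He evaluates (\ref{delta}) at the empirical distribution of
all earlier periods, using an arbitrary default value while the formula is
undefined. He takes a best reply with probability $1-\varepsilon$ and the other
action with probability $\varepsilon$, where $\varepsilon\in(0,\frac12)$ is
fixed.

\begin{proposition}
\label{learning}If type $i$ satisfies the equilibrium back-door criterion, his
estimate converges to $\tau_{i}$ almost surely, in every environment. If he does
not, take the environment and strict equilibrium of Theorem \ref{main}(ii). For
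every small $\varepsilon$, with positive probability, the best replies of all
types with positive shares eventually coincide with that equilibrium forever.
\end{proposition}

\begin{proof}
Let $p^{\sigma}$ be the long-run distribution under $\sigma$. It is affine in
$\sigma$, and its support is the same for all fully mixed $\sigma$. Let
$\bar{\sigma}_{T}$ be the average of the profiles used in the first $T$ periods.
By the strong law for bounded martingale differences, the empirical distribution
minus $p^{\bar{\sigma}_{T}}$ tends to zero almost surely.

Repeat the induction in the proof of Theorem \ref{main}(i). Suppose the
estimates of the types before $k$ converge to the values claimed there. Since
there are no ties, each such type $j$ eventually uses a fixed function of
$(t,x_{R_{j}})$. Every limit point of $\bar{\sigma}_{T}$ then satisfies the
hypothesis of Lemma \ref{adjust} for $k$. Formula (\ref{delta}) is continuous at
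the corresponding distributions, so $k$'s estimate also converges to the claimed
value.

For the second part, let $\sigma$ be the $\varepsilon$-perturbation of the
strict equilibrium. Best replies are unchanged on a neighborhood of
$p^{\sigma}$, among distributions with the same support. Every finite history in
that support has positive probability. Choose a long history whose empirical
distribution is close to $p^{\sigma}$. As long as the empirical distribution
stays in the neighborhood, new observations are independent draws from
$p^{\sigma}$. By the strong law of large numbers, it stays there forever with
positive probability, provided the initial history is long enough.
\end{proof}

\section{Relation to Other Graphical Criteria}

When the parents of $a$ are given, the adjustment criterion of Shpitser et al.\
(2010) amounts to requiring that $W_{i}=W$ and that no parent of $a$ lies in
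$B_{i}$. Theorem \ref{main} identifies the parents with which to run this test
for the types in $N$ when behavior is endogenous. They are $t$, the sets $R_{j}$
of all types, and the entire set $C_{j}$ of every type that has a cycle or an
exposed type upstream. Drawing a link from every observed variable would be too
pessimistic, as the first half of Example 1.1 shows. Drawing links only from
relevant variables would be too optimistic, as the second half shows.

Several of my tools come from the study of influence diagrams. The sets $R_{j}$
adapt the requisite observations of Shachter (1998) and Lauritzen and Nilsson
(2001). Koller and Milch (2003) use a relevance graph among decisions to solve
games recursively, and Hammond et al.\ (2023) develop a causal version of that
framework. My induction along $\Rightarrow$ is of the same kind. Parity
constructions like the one in Step 4 appear in completeness proofs for the value
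of information (Everitt et al.\ (2021)). Van Merwijk et al.\ (2022) handle
overlapping paths by splitting nodes into copies. In that literature, agents
evaluate their actions correctly, and so they never strictly prefer to respond
to an irrelevant observation. Theorem \ref{main}(ii) rests on such responses.

The idea that a mistaken causal model and the behavior it induces must be solved
for jointly is central to Spiegler (2016). Esponda and Pouzo (2016) give a
general equilibrium concept for misspecified models, and Ambuehl et al.\ (2026)
survey the work on causal ones. Proposition \ref{learning} follows the approach
of tracking action frequencies, as in Esponda et al.\ (2021). Finally, Merkov et
al.\ (2025) show through examples and simulations that recommender models with
different features can confound one another when they are trained on a shared
log. That is a natural setting for the present model.

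\section{Conclusion}

When people learn from data that their own choices produce, the adequacy of a
set of controls depends on the whole population. This paper showed that the
dependence can be read from the causal diagram. Equilibrium removes the back
doors that nobody has a reason to use. Confounded beliefs can supply such a
reason, and so an error that begins with one type can reach every type
downstream of him.

Two quantitative questions remain. Example 4.2 shows that the worst-case loss
can be intermediate when types adjust for variables they do not observe, and I
do not have a formula for it. In addition, the criterion asks for correct
estimates under all population shares and costs. When these are fixed, it
remains sufficient, but it need not be necessary.

\end{document}
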